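# Globally Optimal Maximum Entropy Heterogeneous-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum Entropy Heterogeneous-Agent Mirror Learning* (MEHAML) improves a team's policy monotonically, and its limit points are *quantal response equilibria* (QRE). However, these equilibria can be far from optimal, and the guarantee has no rate. We add a randomized sequential update to MEHAML and prove that the resulting template improves monotonically to the *globally optimal* QRE value in every finite cooperative Markov game. For rewards in $[0,1]$, temperature $\alpha$ and discount $\gamma$, let $H=1/(1-\gamma)$ and $\beta=\lceil H/\alpha\rceil$. The expected optimality gap at every state is at most $\varepsilon$ after $(2H/\varepsilon)^{O(\beta^2)}$ iterations, regardless of the numbers of agents, actions and states. With a simulator, we obtain a fully polynomial approximation scheme for each fixed $\alpha$ and $\gamma$. Under the Gap Exponential Time Hypothesis, its $2^{O(\beta^2)}$ cost at constant accuracy and discount is optimal up to the constant in the exponent.

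## 1 Introduction

In cooperative *multi-agent reinforcement learning* (MARL), agents share a reward but draw their actions independently. This makes policy improvement nonconcave even at a single state, so agent-by-agent updates can stop at poor equilibria [1, 2]. Liu et al. [3] proposed the maximum entropy (MaxEnt) objective as a remedy. Their Core Theorem of MEHAML states that the objective increases monotonically, that values and returns converge, and that every limit point is a QRE [4].

That theorem does not say how good the QRE is. The problem that motivated the method therefore remains: Section 3.2 gives a game in which every MEHAML algorithm stalls at a suboptimal QRE. Searching the policy space directly is too expensive, because its dimension grows with the numbers of agents and actions.

In this paper, we show that entropy regularization makes the global optimum reachable in a number of iterations independent of the size of the game. Our main result (Theorem 1) keeps all four conclusions of the Core Theorem, replaces an unspecified QRE by an optimal one, and adds this rate. It holds at every positive temperature, with no factorization or state-coverage assumption.

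The key observation is that, when each agent represents its policy by *two* sampled actions, the resulting noise summed over the whole team is bounded independently of the team's size. We also give a simulator-based algorithm (Theorem 2) and a matching conditional lower bound (Theorem 3).

## 2 Related Work

Most guarantees for independent policies concern an unspecified equilibrium [1, 2, 3]. Cen, Chen and Chi [5] obtain a dimension-free rate to some QRE in single-state identical-interest games. Sun et al. [6] prove linear convergence, but require sufficiently strong regularization.

Global guarantees have mainly been studied without regularization. Yongacoglu et al. [7] and Zhang et al. [8] select optimal policies asymptotically. Like [8], we apply a normal-form learning rule to the Q-function at each state. Maddux et al. [9] give finite-time bounds for log-linear learning, which are exponential in the number of agents in general. Zhao et al. [10] reach the optimum using policies conditioned on preceding agents' actions. Our objective is the regularized one, and our policies remain independent.

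At one state, our problem is to find the best mean-field approximation of a Gibbs measure. Jain, Koehler and Mossel [11] give algorithms for interactions of bounded order, with errors that scale with the number of variables and the interaction norm. Jain, Koehler and Risteski [12] prove related Gap-ETH lower bounds. We allow arbitrary bounded payoffs, with interactions of every order.

Several of our tools have earlier sources. Guessing samples from an unknown solution goes back to [13, 14], with an incremental version in [15]. Our multiplicative update has the form of Prod [16], and its noise is analyzed with the Efron–Stein decomposition [17]. Adding proximal terms with doubling weights follows Allen-Zhu's recursive regularization for convex optimization [18]. The initialization uses policy switching [19], and the change-of-measure inequality is standard.

## 3 Preliminaries

### 3.1 Cooperative Multi-Agent Reinforcement Learning

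A cooperative Markov game has $n$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, a reward $r(s,a)\in[0,1]$, a transition kernel $P$, a discount $\gamma\in[0,1)$ and an initial distribution $d$. Fix $\alpha>0$ and put
$$H=\frac1{1-\gamma},\qquad b=\frac H\alpha,\qquad \beta=\lceil b\rceil .$$

Let $\mathcal P$ be the set of product distributions on $\mathcal A$, and let $u$ be the uniform one. A joint policy is a map $\pi:\mathcal S\to\mathcal P$. For a function $g$ on $\mathcal A$, we write $g(p)$ for its mean under $p$, and $g(a^i,p^{-i})$ for its mean when agent $i$ plays $a^i$. The soft values and the MaxEnt objective are
$$V_\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\alpha\,\mathrm{KL}(\pi(s_t)\|u)\big)\,\Big|\,s_0=s\Big],$$
$$Q_\pi=r+\gamma PV_\pi,\qquad J(\pi)=\mathbb E_{s\sim d}V_\pi(s).$$
Our $V_\pi$ differs from the discounted soft value in [3] only by the constant $\alpha H\log|\mathcal A|$. As in [3], a QRE is a joint policy from which no agent can raise $J$ alone.

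For $V:\mathcal S\to\mathbb R$, define
$$F_V(s,p)=\mathbb E_{a\sim p}[(r+\gamma PV)(s,a)]-\alpha\,\mathrm{KL}(p\|u),$$
$$T_\pi V(s)=F_V(s,\pi(s)),\qquad TV(s)=\max_{p\in\mathcal P}F_V(s,p).$$
Both operators are monotone $\gamma$-contractions. Let $V^*$ be the fixed point of $T$, and let $\pi^*$ attain the maxima in $TV^*$. Then $V_{\pi^*}=V^*\ge V_\pi$ for every $\pi$, and $0\le V_u\le V^*\le H$. Any policy with value $V^*$ is a QRE, and we call it an *optimal QRE*.

### 3.2 Limitations of Existing MaxEnt MARL Methods

In a MEHAML update, each agent in turn maximizes its expected Q-value plus $\alpha$ times its entropy, minus a *drift* penalty, over a neighborhood of its current policy. The drift is nonnegative, and both it and its derivative vanish at the current policy.

Take one state, $\gamma=0$, $\alpha=1/10$ and three agents. Each agent has $2\ell$ actions, half labeled $x^i=1$ and half labeled $x^i=-1$. Let $r=(1+x^1x^2x^3)/2$. Against uniform teammates all actions have the same payoff, so *every* MEHAML algorithm started at $u$ stays there, with value $1/2$. Playing uniformly on the positive labels earns $1-0.3\log2>0.79$.

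This example also shows that a sequential sweep need not solve the joint soft improvement problem, contrary to Proposition 1 of [3]. Their Core Theorem does not depend on that proposition.

Uniformly random restarts help little. Without drift or constraints, the mean label $z^1$ is updated to $\tanh(5z^2z^3)$, and similarly for the other agents. If all $|z^i|\le1/10$, the iteration therefore converges to $u$. A policy drawn uniformly from the product of simplices satisfies this condition with probability $1-e^{-\Omega(\ell)}$, because $(1+z^i)/2\sim\mathrm{Beta}(\ell,\ell)$.

A global guarantee thus requires an extension of the template.

## 4 Method

Section 4.1 introduces a sampled sequential update. Section 4.2 uses it to solve the joint soft improvement problem, and Section 4.3 gives the full template and our main theorem.

### 4.1 Two-Sample Heterogeneous-Agent Updates

**Definition 1 (Two-Sample Sweeps).** Let $g:\mathcal A\to[0,c]$ with $0<c\le\beta$, and let $\nu\in\mathcal P$ have full support. Fix any order of the agents for the whole run, and set $p_0=\nu$. Each agent $i$ holds a pair of actions, initially drawn independently from $\nu^i$. Let $\hat p^i$ be the empirical distribution of its current pair.

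In sweep $t=0,1,\dots$, each agent $i$ in turn computes, for $a\in\mathcal A^i$,
$$\xi^i(a)=g(a,\hat p^{-i}),\qquad G(a)=\xi^i(a)-\log\frac{p_t^i(a)}{\nu^i(a)},\qquad B(a)=G(a)-\mathbb E_{\hat p^i}G .$$
It then sets
$$p^i_{t+1}(a)\propto p^i_t(a)\big(1+\eta_tB(a)\big),\qquad \eta_t=\frac4{t+36\beta},\tag{1}$$
and replaces its pair by two independent draws from $p^i_{t+1}$.

In the *simulated variant*, $\xi^i(a)$ is the average of $n$ fresh, conditionally independent, unbiased estimates of $g(a,\hat p^{-i})$. These lie in $[0,c]$, and their law depends only on $a$ and $\hat p^{-i}$. Lemmas 1 and 2 and Proposition 1 hold for both variants.

**Lemma 1 (Two-Sample Variance Bound).** *Suppose all actions in the pairs are drawn independently from the marginals of some $\mu\in\mathcal P$. Then $\zeta^i=\xi^i-g(\cdot,\mu^{-i})$ has mean zero at every action, and*
$$\sum_{i=1}^n\mathbb E\,\mathrm{Var}_{a\sim\mu^i}\big(\zeta^i(a)\big)\le\frac{c^2}{2}.$$

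Appendix A gives the proof. The second sample matters: with one sample per agent, the same sum equals $nc^2/4$ for a parity payoff and $\mu=u$.

Lemma 1 implies that the sweeps would track a global maximizer if their samples came from it. A change of measure turns this into a statement about the actual sweeps, which do not know the maximizer.

**Lemma 2 (Hitting a Global Maximizer).** *Update (1) is well defined and preserves full support. Let $\mu$ maximize $g(p)-\mathrm{KL}(p\|\nu)$ over $\mathcal P$. For every integer $v\ge1$, after $m=36\beta v$ sweeps,*
$$\Pr\Big[\mathrm{KL}(\mu\|p_m)\le\frac{2c}v\Big]\ge\frac14\,e^{-4c}\,(1+v)^{-144\beta c}.$$

Appendix B gives the proof.

### 4.2 Global Joint Soft Policy Improvement

Given $q:\mathcal A\to[0,b]$, joint soft improvement asks us to maximize
$$f(p)=q(p)-\mathrm{KL}(p\|u),\qquad p\in\mathcal P.$$
Equivalently, it asks for the product distribution minimizing $\mathrm{KL}(p\|e^q/Z)$, where $Z$ normalizes $e^q$.

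Using Lemma 2 to get within constant divergence of a maximizer would cost a factor $\log\beta$ in the exponent. We avoid this by anchoring at a rough approximation, doubling the temperature, and repeating.

**Definition 2 (Heated Search).** Given an integer $w\ge2$, let $L=\lceil\log_2(\beta w)\rceil$ and $\nu_0=u$. In phase $j=0,\dots,L-1$:

1. Put $v_j=w(j+1)(j+2)$. Run $36\beta v_j$ two-sample sweeps with $g=2^{-j}q$, $c=2^{-j}b$ and $\nu=\nu_j$. Call the result $\rho_j$.
2. For every agent, set $\nu^i_{j+1}\propto\sqrt{\nu_j^i\rho_j^i}$.

The output is $\nu_L$. The search uses $O(\beta w\log^3(\beta w))$ sweeps.

**Proposition 1 (Global Joint Soft Policy Improvement).** *With probability at least $w^{-1170\beta^2}$,*
$$f(\nu_L)\ge\max_{\mathcal P}f-\frac{3b}w .$$

Appendix C gives the proof. We have not optimized the constants.

### 4.3 Global Maximum Entropy Heterogeneous-Agent Mirror Learning

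> **Algorithm 1: Global MEHAML**
>
> **Input:** any joint policy $\pi_{\rm in}$ and any MEHAML update rule.
>
> Set $\pi_0(s)=\pi_{\rm in}(s)$ if $V_{\pi_{\rm in}}(s)\ge V_u(s)$, and $\pi_0(s)=u$ otherwise.
>
> **For** $k=0,1,\dots$:
> 1. Evaluate $V_k=V_{\pi_k}$ and $Q_k=Q_{\pi_k}$.
> 2. Compute the MEHAML update $\tilde\pi_k$ of $\pi_k$.
> 3. At each state $s$, draw an integer $w\ge2$ with probability proportional to $w^{-3}$. Run heated search on $q=Q_k(s,\cdot)/\alpha$ to obtain $\nu(s)$.
> 4. Let $\pi_{k+1}(s)$ maximize $F_{V_k}(s,\cdot)$ among $\pi_k(s)$, $\tilde\pi_k(s)$ and $\nu(s)$.

Like MEHAML, the algorithm uses policy evaluation and expectations of the Q-function under product distributions. Step 3 takes $O(\beta\log^3(2\beta))$ sweeps per state in expectation. Step 2 ensures that each one-step improvement is at least that of the chosen MEHAML rule. The proof does not otherwise use that rule.

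**Theorem 1 (The Core Theorem of Global MEHAML).** *In every finite cooperative Markov game and for every $\alpha>0$, Algorithm 1 has the following properties.*

1. *Improvement is monotonic on every run: $V_{\pi_{\rm in}}\le V_0\le V_1\le\cdots$. In particular, $J(\pi_{k+1})\ge J(\pi_k)$.*
2. *Almost surely, $V_k\to V^*$.*
3. *Almost surely, $J(\pi_k)\to\max_\pi J(\pi)$.*
4. *Almost surely, every limit point of $(\pi_k)$ is an optimal QRE.*
5. *For every $\varepsilon\in(0,1]$,*
$$\max_s\mathbb E\big[V^*(s)-V_k(s)\big]\le\varepsilon\qquad\text{whenever}\qquad k\ge\Big\lceil\frac{6H^2}{\varepsilon}\Big\rceil^{1200\beta^2}.$$

*Proof sketch.* The argument has three steps. *Step 1* proves monotonicity, which keeps every $Q_k$ in $[0,H]$. *Step 2* uses Proposition 1 to show that each state receives a nearly optimal Bellman update with a probability independent of the game's size. Comparison with the fixed policy $\pi^*$ then gives a linear recursion for the expected error, so the states need not succeed simultaneously. *Step 3* deduces the almost sure statements. Appendix D has the details.

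## 5 Computational Complexity

Exact expectations over $\mathcal A$ can be expensive, so we now count all the work. A *simulator* takes $(s,a)$ and returns $r(s,a)$ together with a draw from $P(\cdot|s,a)$.

**Theorem 2 (Polynomial-Time Global Optimization).** *For $\varepsilon,\delta\in(0,1)$, there is an algorithm that, with probability at least $1-\delta$, returns a joint policy with $V_\pi\ge V^*-\varepsilon$ at every state. It makes at most*
$$n\,|\mathcal S|\Big(\sum_i|\mathcal A^i|\Big)\Big(\frac{2H}\varepsilon\Big)^{O(\beta^2)}\log^2\frac{2|\mathcal S|}\delta$$
*simulator calls. Its number of arithmetic operations, including logarithms, square roots and random draws, exceeds this bound by at most a factor polynomial in $\sum_i|\mathcal A^i|$.*

Appendix E gives the proof.

For the lower bound we use the randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [20, 21, 22]. It asserts that, for some $\kappa\in(0,1)$, no bounded-error algorithm running in time $O(2^{\kappa M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which at most $(1-\kappa)M$ clauses can be satisfied simultaneously.

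**Theorem 3 (Optimality of the Exponent).** *Assume Gap-ETH. There are constants $\varepsilon_0,c_0>0$ such that no algorithm finds an $\varepsilon_0$-optimal joint policy with probability $2/3$ in time $2^{c_0\beta^2}\mathrm{poly}(\text{input size})$. This holds already for one state and $\gamma=0$, with listed action sets and a reward given by a circuit.*

Appendix F gives the proof. In a one-state game, discounting only multiplies values by $H$. For each fixed $\gamma$ and small constant $\varepsilon$, the upper and lower bounds therefore both have the form $2^{\Theta(1/\alpha^2)}$ as $\alpha\to0$.

## 6 Conclusion

We strengthened the Core Theorem of MEHAML from convergence to some QRE to monotonic convergence to the optimal value, with an iteration bound independent of the numbers of agents, actions and states. This required extending the update rule, as Section 3.2 shows any such result must. Under Gap-ETH, the dependence of the running time on the temperature is optimal at constant accuracy. We do not know whether the exponent of $1/\varepsilon$ must grow with $\beta$. Our results are theoretical and concern finite, fully observed games.

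# Appendix

## A Proof of the Two-Sample Variance Bound

Each $g(a,\hat p^{-i})$ is an average of terms with mean $g(a,\mu^{-i})$, so $\mathbb E\zeta^i(a)=0$.

We use the Efron–Stein decomposition $g=\sum_{S\subseteq[n]}g_S$ under $\mu$. Here $g_S$ depends only on the coordinates in $S$, and has mean zero in each of them when the others are fixed. With norms in $L^2(\mu)$,
$$\sum_{S\ne\emptyset}\|g_S\|^2=\mathrm{Var}_\mu(g)\le c^2/4.$$

First suppose that $\xi^i$ is exact. Write $(x^j_1,x^j_2)$ for the pair of agent $j$. In $\zeta^i(a)$, the terms with $i\notin S$ do not depend on $a$, and the term $S=\{i\}$ cancels. Hence
$$\zeta^i(a)-\mathbb E_{\mu^i}\zeta^i=\sum_{S\ni i,\ |S|\ge2}2^{1-|S|}\sum_{\sigma\in\{1,2\}^{S\setminus\{i\}}}g_S\big(a,(x^j_{\sigma_j})_{j\in S\setminus\{i\}}\big).$$

Draw $a\sim\mu^i$ independently of the pairs. For two distinct indices $(S,\sigma)$, one summand involves a variable that the other does not. Integrating out that variable shows that the two are orthogonal. Each $S$ contributes $2^{|S|-1}$ summands, so
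$$\sum_i\mathbb E\,\mathrm{Var}_{\mu^i}(\zeta^i)=\sum_{|S|\ge2}|S|\,2^{1-|S|}\|g_S\|^2\le\frac{c^2}4,$$
where we used $|S|2^{1-|S|}\le1$.

In the simulated variant, given the pairs, the additional error at each action has mean zero and variance at most $c^2/(4n)$. It therefore adds at most $c^2/4$ to the sum over agents. ∎

## B Proof of Hitting a Global Maximizer

Relabel the agents so that the order is $1,\dots,n$. Write $\operatorname{osc}$ for the maximum of a function minus its minimum. Optimality of $\mu$ in each factor, and comparison with $\nu$, give
$$\mu^i(a)\propto\nu^i(a)\,e^{g(a,\mu^{-i})},\qquad \mathrm{KL}(\mu\|\nu)\le g(\mu)-g(\nu)\le c.\tag{2}$$

**Step 1: the iterates stay bounded.** Let $y_t=\log(p^i_t/\nu^i)$. We show by induction that $\operatorname{osc}y_t\le c$, whatever samples are drawn. Initially $y_0=0$.

If the claim holds at $t$, then $|B|\le\operatorname{osc}G\le2c$. Since $\eta_t\le1/(9\beta)$, we have $|\eta_tB|\le2/9$, so the weights in (1) are positive. Fix actions $a,a'$. The mean value theorem for $x\mapsto\log(1+\eta_tx)$ gives a number $\lambda\in(0,1/7]$ such that
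$$\begin{aligned}y_{t+1}(a)-y_{t+1}(a')&=y_t(a)-y_t(a')+\lambda\big(B(a)-B(a')\big)\\&=(1-\lambda)\big(y_t(a)-y_t(a')\big)+\lambda\big(\xi^i(a)-\xi^i(a')\big)\le c.\end{aligned}$$
This completes the induction.

By (2), the function $\Delta=\log(p^i_t/\mu^i)$ has oscillation at most $2c$. Its minimum is at most $0$ and its maximum is at least $0$. Thus $|\Delta|\le2\beta$.

**Step 2: an auxiliary law.** Let $\mathbb P$ be the law of the actual run. Let $\mathbb P^*$ be the law of a run with the same updates, but in which agent $i$ draws every pair from $\mu^i$.

Denote by $X_t^i$ the pair that agent $i$ draws just after forming $p_t^i$. Its update in sweep $t$ uses the pairs $X^j_{t+1}$ for $j<i$ and $X^j_t$ for $j\ge i$. For fixed $i$, these collections are disjoint as $t$ varies. The distribution $p^i_t$ depends only on the earlier collections and earlier simulation noise. Consequently, under $\mathbb P^*$, the three inputs $p^i_t$, $\xi^i$ and $X^i_t$ of this update are mutually independent.

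**Step 3: contraction under the auxiliary law.** Fix $i$ and $t$, and write $\eta=\eta_t$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,
$$\begin{aligned}\mathrm{KL}(\mu^i\|p^i_{t+1})-\mathrm{KL}(\mu^i\|p^i_t)&=\log\big(1+\eta\,\mathbb E_{p_t^i}B\big)-\mathbb E_{\mu^i}\log(1+\eta B)\\&\le\eta\big(\mathbb E_{p^i_t}G-\mathbb E_{\mu^i}G\big)+\eta^2\,\mathbb E_{\mu^i}B^2.\end{aligned}\tag{3}$$
By (2), $G$ equals $\zeta^i-\Delta$ up to an additive constant. Put
$$D=\mathrm{KL}(p^i_t\|\mu^i)+\mathrm{KL}(\mu^i\|p^i_t)=\mathbb E_{\mu^i}\big[\Delta(e^\Delta-1)\big],\qquad \sigma_i^2=\mathbb E^*\mathrm{Var}_{\mu^i}(\zeta^i).$$

Condition on $p^i_t$. Because $\zeta^i$ has mean zero, the first term on the right of (3) has conditional mean $-\eta D$. For the second term,
$$\mathbb E_{\mu^i}B^2=\mathrm{Var}_{\mu^i}(G)+\big(\mathbb E_{\hat p^i}G-\mathbb E_{\mu^i}G\big)^2.$$
The agent's own pair consists of two draws from $\mu^i$ that are independent of $G$. Hence this expression has conditional mean
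$$\tfrac32\big(\sigma_i^2+\mathrm{Var}_{\mu^i}(\Delta)\big).$$

The inequality $x^2\le(1+|x|)\,x(e^x-1)$ and Step 1 give $\mathrm{Var}_{\mu^i}(\Delta)\le3\beta D$. As $\eta\le1/(9\beta)$, the conditional mean of (3) is at most
$$-\eta D+\tfrac92\beta\eta^2D+\tfrac32\eta^2\sigma_i^2\le-\tfrac\eta2\,\mathrm{KL}(\mu^i\|p^i_t)+\tfrac32\eta^2\sigma_i^2.$$

Let $K_t=\mathbb E^*\mathrm{KL}(\mu\|p_t)$ and $\tau=t+36\beta$. Summing over agents and applying Lemma 1,
$$K_{t+1}\le\Big(1-\frac2\tau\Big)K_t+\frac{12c^2}{\tau^2}.$$
It follows that
$$K_t\le\frac{36\beta c}{t+36\beta}.\tag{4}$$
Indeed, the case $t=0$ is (2). Using $c\le\beta$, the induction step gives $K_{t+1}\le36\beta c(\tau-5/3)/\tau^2\le36\beta c/(\tau+1)$.

**Step 4: change of measure.** The two laws differ only in the conditional distributions of the pairs. By the chain rule for relative entropy and (4),
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)=2\sum_{t=0}^mK_t\le2c+72\beta c\log(1+v).$$
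Let $E$ be the event in the lemma. Since $K_m\le c/v$, Markov's inequality gives $\mathbb P^*(E)\ge1/2$. Data processing applied to the indicator of $E$ gives
$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(E)\log\frac1{\mathbb P(E)}-\log2.$$
Therefore $\mathbb P(E)\ge\frac14\exp\big(-2\,\mathrm{KL}(\mathbb P^*\|\mathbb P)\big)$, which yields the claim. ∎

## C Proof of Global Joint Soft Policy Improvement

Define $f_0=f$ and $f_{j+1}(p)=f_j(p)-2^j\,\mathrm{KL}(p\|\rho_j)$. Then $f_L\le f$. By the definition of $\nu_{j+1}$, the quantity
$$\mathrm{KL}(p\|\nu_j)+\mathrm{KL}(p\|\rho_j)-2\,\mathrm{KL}(p\|\nu_{j+1})$$
does not depend on $p$. Induction therefore gives
$$f_j(p)=q(p)-2^j\,\mathrm{KL}(p\|\nu_j)-C_j,\tag{5}$$
with $C_j$ independent of $p$.

Condition on the phases before $j$, and choose a maximizer $\mu_j$ of $f_j$. By (5), it also maximizes $2^{-j}q(p)-\mathrm{KL}(p\|\nu_j)$, so Lemma 2 applies to it. Call phase $j$ *successful* if $\mathrm{KL}(\mu_j\|\rho_j)\le2^{1-j}b/v_j$.

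**Step 1: accuracy.** A successful phase satisfies
$$\max f_{j+1}\ge f_{j+1}(\mu_j)\ge\max f_j-2b/v_j.$$
Since $\sum_j1/v_j\le1/w$, success in all phases implies $\max f_L\ge\max f-2b/w$. By (5) and Pinsker's inequality,
$$\max f_L-f_L(\nu_L)\le\sup_{x\ge0}\Big(b\sqrt{x/2}-2^Lx\Big)=\frac{b^2}{8\cdot2^L}\le\frac b{8w}.$$
Hence $f(\nu_L)\ge f_L(\nu_L)\ge\max f-3b/w$.

**Step 2: probability.** We have $1+v_j\le2^{j+2}w\le w^{j+3}$. Multiplying the conditional bounds of Lemma 2 gives
$$\begin{aligned}-\log\Pr[\text{all phases succeed}]&\le L\log4+\sum_{j\ge0}2^{-j}\big(4\beta+144\beta^2(j+3)\log w\big)\\&=L\log4+8\beta+1152\beta^2\log w.\end{aligned}$$
From $2^L\le2\beta w\le w^{\beta+1}$ we get $L\log4\le4\beta^2\log w$. Also $8\beta\le12\beta^2\log w$. The total is below $1170\beta^2\log w$. ∎

## D Proof of the Core Theorem of Global MEHAML

We use the following consequence of monotonicity and contraction: if $T_\pi W\ge W$, then $V_\pi\ge T_\pi W$.

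**Step 1: monotonic improvement.** Let $W=\max(V_{\pi_{\rm in}},V_u)$. At each state, $\pi_0$ follows whichever of the two policies attains this maximum. Thus $T_{\pi_0}W\ge W$, and so $V_0\ge W\ge0$.

Since $\pi_k(s)$ is always a candidate, $T_{\pi_{k+1}}V_k\ge V_k$. Hence
$$V_{k+1}\ge T_{\pi_{k+1}}V_k\ge V_k.\tag{6}$$
This proves Property 1. It also gives $0\le V_k\le H$, so $Q_k/\alpha$ takes values in $[0,b]$, as heated search requires.

**Step 2: the rate.** Let $e_k=V^*-V_k\ge0$, $w=\lceil6H^2/\varepsilon\rceil$ and $\omega=w^{-1173\beta^2}$. Fix a state $s$ and condition on the history before iteration $k$.

The algorithm draws this particular $w$ with probability at least $w^{-3}$, because $\sum_{l\ge2}l^{-3}<1$. By Proposition 1, with conditional probability at least $\omega$,
$$T_{\pi_{k+1}}V_k(s)\ge TV_k(s)-\frac{3H}w\ge T_{\pi^*}V_k(s)-\frac{3H}w.$$
Let $P_{\pi^*}$ be the state transition matrix of $\pi^*$. On this event, (6) gives
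$$e_{k+1}(s)\le\gamma(P_{\pi^*}e_k)(s)+3H/w.$$
On every outcome, $e_{k+1}(s)\le e_k(s)$. Combining these bounds,
$$\mathbb E[e_{k+1}(s)\mid\text{history}]\le(1-\omega)e_k(s)+\omega\Big(\gamma(P_{\pi^*}e_k)(s)+\frac{3H}w\Big).$$

The matrix $P_{\pi^*}$ is not random, so $x_k=\max_s\mathbb Ee_k(s)$ satisfies
$$x_{k+1}\le(1-\omega/H)x_k+3\omega H/w.$$
Since $x_0\le H$,
$$x_k\le He^{-\omega k/H}+3H^2/w.$$
The second term is at most $\varepsilon/2$. The first is at most $\varepsilon/2$ once $k\ge\omega^{-1}H\log(2H/\varepsilon)$. As $H\log(2H/\varepsilon)\le w$, Property 5 follows.

**Step 3: the limit.** Each sequence $e_k(s)$ is nonnegative and nonincreasing, and its mean tends to zero. It therefore tends to zero almost surely. This proves Properties 2 and 3.

Finally, $V_\pi=(I-\gamma P_\pi)^{-1}T_\pi0$ is continuous in $\pi$ on the compact policy space. Every limit point thus has value $V^*$, which proves Property 4. ∎

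## E Proof of Polynomial-Time Global Optimization

Set
$$w=\lceil27H^3/\varepsilon\rceil,\qquad\theta=3/w,\qquad\ell=\lceil H\log(1/\theta)\rceil,\qquad R=\Big\lceil w^{1170\beta^2}\log\frac{2|\mathcal S|(\ell+1)}\delta\Big\rceil.$$
Start from $W_0=0$. In round $k=0,\dots,\ell$, do the following at every state $s$.

1. Run $R$ independent heated searches with parameter $w$, in the simulated variant, on $q=(r+\gamma PW_k)(s,\cdot)/\alpha$. Each estimate draws the teammates' actions from $\hat p^{-i}$, makes one simulator call, and returns $(r+\gamma W_k(s'))/\alpha$, scaled by $2^{-j}$ in phase $j$.
2. Estimate $F_{W_k}(s,\cdot)$ at each output using $\lceil\theta^{-2}\log(4|\mathcal S|(\ell+1)R/\delta)\rceil$ fresh calls. Compute the KL term exactly.
3. Let $\pi_k(s)$ be the output with the largest estimate. Let $W_{k+1}(s)$ be that estimate, clipped to $[0,H]$.

Apply Proposition 1 and Hoeffding's inequality conditionally on earlier rounds, and take a union bound. With probability at least $1-\delta$, in every round and state some output is $\theta H$-optimal and all estimates are accurate to $\theta H$. Since $TW_k$ takes values in $[0,H]$, on this event
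$$\|W_{k+1}-TW_k\|_\infty\le2\theta H,\qquad T_{\pi_k}W_k\ge TW_k-3\theta H.$$

Contraction gives $\|W_\ell-V^*\|_\infty\le\gamma^\ell H+2\theta H^2\le3\theta H^2$. Thus $\pi=\pi_\ell$ satisfies
$$V^*-T_\pi V^*\le2\|W_\ell-V^*\|_\infty+3\theta H\le9\theta H^2.$$
Consequently,
$$V^*-V_\pi=(I-\gamma P_\pi)^{-1}(V^*-T_\pi V^*)\le9\theta H^3\le\varepsilon.$$

One sweep makes $n\sum_i|\mathcal A^i|$ calls. There are $|\mathcal S|(\ell+1)R$ searches, each with $O(\beta w\log^3(\beta w))$ sweeps and one evaluation. This gives the stated number of calls. Each draw of a joint action and each policy update takes $O(\sum_i|\mathcal A^i|)$ operations. ∎

## F Proof of Optimality of the Exponent

**Step 1: the game.** Take a formula with $M$ clauses, repeating literals so that each clause has three. Form the usual graph on its $N=3M$ literal occurrences, joining two occurrences if they share a clause or contradict each other. Its independence number $\iota$ is the largest number of simultaneously satisfiable clauses.

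Fix an integer $h\ge1$ with $\kappa e^h/3\ge h+3$. Put $C=3^h$, $A=\lceil\sqrt N\rceil$ and $z=1/A$. Each vertex is an agent with $A$ actions, one of which is called *on*. For the set $X$ of agents playing on, let
$$q=h\min(|X|,CA)-4CA\cdot\mathbf 1[X\text{ contains both ends of an edge}].$$
Set $b=(h+4)CA$, $r=(q+4CA)/b\in[0,1]$, $\alpha=1/b$ and $\gamma=0$. The game has a description of polynomial size, and $\beta=b=O(\sqrt M)$. With $f(p)=q(p)-\mathrm{KL}(p\|u)$, its values are $V_p=(f(p)+4CA)/b$.

Let $\mathrm{kl}$ denote Bernoulli relative entropy, and put $\varphi(y)=hy-\mathrm{kl}(y\|z)$. Its maximum is
$$\log\big(1+z(e^h-1)\big)\le ze^h,$$
attained at $y^*=ze^h/(1-z+ze^h)\le ze^h$.

**Step 2: satisfiable formulas.** Take an independent set of size $N/3$. Let its agents play on with probability $y^*$, and let the other agents never play on. Each agent spreads its remaining probability uniformly.

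No edge is ever selected. Both the mean and the variance of $|X|$ are at most $Nze^h\le CA$, so the cap on $|X|$ costs at most $h\sqrt{CA}$ in expectation. Therefore
$$\begin{aligned}\max f&\ge\frac N3\log\big(1+z(e^h-1)\big)+\frac{2N}3\log(1-z)-h\sqrt{CA}\\&=\sqrt N\Big(\frac{e^h}3-1-o(1)\Big).\end{aligned}$$

**Step 3: far-from-satisfiable formulas.** Take any $p\in\mathcal P$, and let $y_i$ be the probability that agent $i$ plays on. Let $U=\{i:y_i\ge z\}$, and choose a maximal matching inside $U$, with $l$ edges. The unmatched vertices of $U$ form an independent set, so $|U|\le\iota+2l$.

The matching edges are selected independently, each with probability at least $z^2$. Since $lz^2\le1$, some edge is selected with probability at least $1-e^{-lz^2}\ge lz^2/2$.

Data processing gives $\mathrm{KL}(p^i\|u^i)\ge\mathrm{kl}(y_i\|z)$. Outside $U$ we have $\varphi(y_i)\le hz$. Hence
$$\begin{aligned}f(p)&\le\sum_i\varphi(y_i)-2Clz\\&\le(\iota+2l)ze^h+Nhz-2Clz\\&\le\iota ze^h+Nhz.\end{aligned}$$
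If $\iota\le(1-\kappa)N/3$, the choice of $h$ gives $f(p)\le\sqrt N(e^h/3-3)$.

**Step 4: the reduction.** For large $N$, the bounds in Steps 2 and 3 differ by at least $A$. The corresponding bounds on $V^*$ differ by at least $A/b=1/((h+4)C)$. Define $\varepsilon_0$ to be one quarter of this constant.

The value of a given policy can be estimated to within $\varepsilon_0$, with any constant confidence, by computing its entropy and sampling a constant number of rewards. An $\varepsilon_0$-optimal policy therefore distinguishes the two kinds of formulas, and a constant number of repetitions gives bounded error. Since $\beta^2=O(M)$, a running time of $2^{c_0\beta^2}\mathrm{poly}(M)$ contradicts Gap-ETH when $c_0$ is small enough. ∎
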